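# The Exact Price of Aggressive Updates in Selective Sampling for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly aggressive selective samplers query a label, and update on it even when they were right, whenever the margin falls below a threshold that depends on their uncertainty $r$. Their mistake bounds subtract the number of these extra updates, which suggests that the updates help. We determine their true effect on the worst case, including the leading constant. On sequences in $\mathbb R^d$, $d\ge3$, that are separable with margin $\gamma\to0$, both DAGGER algorithms make $(1+o(1))\frac{d-1}{2\gamma}\ln\frac1\gamma$ mistakes in the worst case, twice as many as their conservative counterpart. A threshold of order $r^\beta$ with $\beta<1$ raises this to an explicit multiple of $\gamma^{-1/\beta}\ln\frac1\gamma$. These worst cases are attained on sequences on which the Perceptron errs only once.

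## 1 Introduction

Labels usually cost far more than inputs, so a learner that has paid for a label has good reason to use it. Yet the classical margin-based selective samplers [3] are conservative: they discard a queried label if it agrees with the prediction.

The DAGGER algorithms of Crammer [4] behave differently. When the margin is small compared with the uncertainty, they query with probability one and update whatever the label turns out to be. They perform well on text, and each update on a correct round is subtracted from their mistake bound. As noted in [4], however, the aggressive and conservative bounds cannot be compared, because each depends on the run of its own algorithm.

We therefore compare the algorithms themselves. *How does the true worst-case number of mistakes depend on the threshold below which a sampler updates aggressively?*

We answer this on separable data for every threshold that behaves like a power of the uncertainty. A threshold $\kappa r$ multiplies the worst case by $1+2\kappa$, and DAGGER has $\kappa=1/2$. Narrower thresholds are asymptotically free, and wider ones change the exponent of the margin. The whole price comes from the aggressive update, since aggressive querying alone leaves the worst case unchanged.

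## 2 Problem Setting

On each round the algorithm receives $x\in\mathbb R^d$ with $\|x\|\le1$, predicts $\operatorname{sign}(w\cdot x)$, and decides whether to query the label $y\in\{\pm1\}$. We write $z=yx$ and call $p=w\cdot z$ the margin.

As in [4], a round with $p\le0$ is a mistake, whether or not it was queried. Under any fixed tie-breaking sign, a round with $p=0$ is a wrong prediction for one of the equivalent examples $(x,y)$ and $(-x,-y)$. We denote the number of mistakes by $M$.

A sequence is *$\gamma$-separable* if some unit vector $u$ satisfies $u\cdot z\ge\gamma$ on all rounds. We study
$$\mathcal M(\gamma)=\sup\ \mathbb E[M],$$
where the supremum is over finite $\gamma$-separable sequences and the expectation is over the algorithm's coins. The dimension is fixed and limits are taken as $\gamma\to0$. We write $a\sim b$ for $a/b\to1$, and set
$$k=d-1,\qquad L=\ln(1/\gamma).$$

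## 3 Algorithms

The algorithms start from $A=I$ and $b=0$, and predict with $w=A^{-1}b$. An update adds $zz^\top$ to $A$ and $z$ to $b$. The uncertainty of an input is $r=x^\top A^{-1}x\le1$.

Let $f:[0,1]\to[0,\infty)$ be nondecreasing and let $c>0$. An *$f$-aggressive sampler* acts as follows.

1. If $|p|<f(r)$, it queries and updates. We call such a round *aggressive*.
2. Otherwise it queries with some probability $q\ge c/(c+|p|+p^2)$, and updates if the label reveals a mistake.

The second-order Perceptron [2] and the sampler CBGZ-ridge [3] are conservative members of this family, with $f\equiv0$.

### 3.1 DAGGER

DAGGER-ridge queries with probability $2c/(2c+\max\{0,\Theta\})$ and is aggressive when $\Theta<0$. The margin $\hat p$ of [4] satisfies $|\hat p|=|p|/(1+r)$, so in our notation
$$\Theta=\frac{p^2+2|p|-r}{1+r}.$$
Hence DAGGER-ridge is $f$-aggressive with $f(r)=\sqrt{1+r}-1$, which behaves like $r/2$ near zero.

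DAGGER-wemm follows the same two rules with $f(r)=\sqrt{1+r/(1+r)}-1$, which also behaves like $r/2$. It starts from $A=a_0I$ for a fixed $a_0>1$ and gives each update the weight $1/(1-r)$.

### 3.2 Wider thresholds

A confidence interval for the margin has width proportional to $\sqrt r$, which suggests the threshold $\kappa\sqrt r$. To cover both shapes we assume
$$f(r)/r^\beta\to\kappa\quad\text{as }r\to0,\qquad 0<\beta\le1. \tag{1}$$

## 4 Analysis

We begin with linear thresholds.

**Theorem 1.** *Let $d\ge3$ and $c\ge8\gamma$, and let (1) hold with $\beta=1$ and $\kappa\ge0$. Every $f$-aggressive sampler satisfies*
$$\mathcal M(\gamma)\sim(1+2\kappa)\,\frac{d-1}{4\gamma}\,\ln\frac1\gamma .$$
*If $\kappa>0$, the largest possible number of aggressive rounds has the same asymptotic value. Both values are then attained on a sequence on which the Perceptron and every conservative sampler make exactly one mistake. These statements also hold for DAGGER-wemm, with $\kappa=1/2$.*

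**Remark 1.** The worst case of either DAGGER algorithm is twice that of CBGZ-ridge. If DAGGER-ridge keeps its query rule but updates only on mistakes, it becomes a sampler with $f\equiv0$, and its worst case is halved.

**Remark 2.** In the experiments of [4], lowering $c$ did not push the number of queries below a certain level, and the dimension was suggested as a cause. Theorem 1 gives a worst-case form of this effect: about $(d-1)L/(2\gamma)$ queries can be forced with probability one. The sequence that forces them does not depend on $c$.

**Remark 3.** The coefficient $1/c$ of $\sum r_i/(1+r_i)$ in [4, Thm. 1] cannot be reduced by a constant factor. On our sequence all $n$ rounds are aggressive. For $c\ge2$ and the comparator $2u/(c(1+\gamma))$, that theorem gives $2\gamma n/(1+\gamma)^2-2\le\sum r_i/(1+r_i)$. By Theorem 1 and App. A.2, both sides are asymptotic to $kL$.

For wider thresholds the price is polynomial.

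**Theorem 2.** *Let $d\ge3$ and $c\ge8\gamma$, and let (1) hold with $0<\beta<1$ and $\kappa>0$. Every $f$-aggressive sampler satisfies*
$$\mathcal M(\gamma)\sim\frac{d-1}{1-\beta}\left(\frac{(1-\beta)\kappa}{2\gamma}\right)^{1/\beta}\ln\frac1\gamma .$$
*This value is attained on a sequence on which the Perceptron and every conservative sampler make exactly one mistake.*

**Remark 4.** For $\beta\le1/2$ the worst case exceeds the Perceptron's bound $1/\gamma^2$ by an unbounded factor. Among power thresholds, DAGGER's has the widest order that costs only a constant.

| Threshold | Worst-case mistakes |
|---|---|
| $0$ (conservative), or $o(r)$ | $(d-1)L/(4\gamma)$ |
| DAGGER-ridge, DAGGER-wemm | $(d-1)L/(2\gamma)$ |
| $\kappa\sqrt r$ | $(d-1)\kappa^2L/(8\gamma^2)$ |

Both theorems are proved in App. A. The constants come from the potential $b^\top A^{-1}b$. An update raises it by about $r+2p$, and separability forces it to grow by about $4\gamma$ per update on average. The total supply of $r$ is limited by a log-determinant. A correct round with margin near $f(r)$ earns $r+2f(r)$ from this supply, where a mistake earns at most $r$. The surplus can be spent on mistakes later.

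The main work is to make all these estimates tight at once. The rate $4\gamma$ requires roughly a $\gamma$ fraction of the examples to be almost equal to $u$, and the learner must update on them too. We arrange this by storing a large weight in a direction that has received little data. We reverse its sign periodically, so that $A$ stays nearly diagonal.

## 5 Related Work

Our upper bounds use the potential of online ridge regression [1, 14], as adapted to classification in [2], together with the accounting for unqueried mistakes of [3]. For DAGGER-ridge, an upper bound of the right order can be extracted from [4, Thm. 1], as Remark 3 indicates. Our contribution is the exact dependence on the threshold, and in particular the matching sequences.

AROW [5] and NAROW [13] are aggressive second-order learners whose mistake bounds also depend on the run. Query thresholds proportional to $\sqrt r$, with growing multipliers, were analyzed under a stochastic label model in [6, 12]. We know of no earlier comparison of the true worst cases of aggressive and conservative second-order samplers.

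Lower bounds for particular algorithms are known for the Perceptron and its kernel versions, for example [8, 9]. Ours are of the same kind. They do not bound the difficulty of the problem, since center-of-gravity methods make $O(d\ln(1/\gamma))$ mistakes [7]. The idea that an adaptive design can inflate $b^\top A^{-1}b$ to the order of a log-determinant appears in regression lower bounds [10, 11].

## 6 Conclusion

We found the leading term of the worst-case number of mistakes of second-order samplers as a function of their aggressiveness. The credit that aggressive updates receive in run-dependent bounds is not a worst-case gain: DAGGER pays a factor of two, and wider thresholds pay a power of the margin.

The results are asymptotic at fixed $d\ge3$. The hard sequences are carefully ordered and contain short inputs, so they do not conflict with the good behavior observed in [4]. The case $d=2$, unit-norm inputs and randomly ordered data are not covered.

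## A Proofs

### A.1 The potential

Use coordinates $0,\dots,k$ with $u=e_0$, and call $z$ *legal* if $\|z\|\le1$ and $z_0\ge\gamma$. Let $n$ be the number of updates so far, and put
$$\Phi=b^\top A^{-1}b=w^\top Aw,\qquad S=u\cdot b=\sum z_0,\qquad V=A_{00}=1+\sum z_0^2 .$$
By the Sherman–Morrison formula, an update multiplies $\det A$ by $1+r$ and gives
$$w'=w+\frac{1-p}{1+r}A^{-1}z,\qquad \Phi'-\Phi=1-\frac{(1-p)^2}{1+r}=\frac{r+2p-p^2}{1+r}. \tag{2}$$
Deleting updates can only increase the uncertainties of the remaining ones. Hence every set $J$ of updates satisfies
$$\sum_{i\in J}\ln(1+r_i)\le d\ln(1+|J|/d). \tag{3}$$
With $\gamma'=\gamma/(1+\gamma)^2$, we also have
$$S^2\le V\Phi,\qquad V\le\Phi+2,\qquad \Phi\ge4\gamma'n-4. \tag{4}$$
The first inequality is Cauchy–Schwarz, and the second follows from it because $S\ge V-1$. The third is a form of Kantorovich's inequality. For $a=2/(1+\gamma)$ we have $\Phi\ge2aS-a^2V$, and $2at-a^2t^2\ge4\gamma'$ for all $t\in[\gamma,1]$.

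### A.2 Upper bounds

Let $M_q$ count the queried mistakes, and let $W$ be the sum of $(|p|+p^2)/2$ over them. Since $1-q\le q(|p|+p^2)/c$ and $c\ge8\gamma$,
$$\mathbb E[M]\le\mathbb E[M_q+2W/c]\le\frac{\mathbb E[4\gamma'M_q+W]}{4\gamma'} .$$
By (2), an update on a mistake raises $\Phi$ by at most $r-(|p|+p^2)/2$, and any other update raises it by at most $r+2f(r)$. With (4), every run satisfies
$$4\gamma'M_q+W\le H:=4+\sum_{i\le n}r_i+\sum_{i\le n}\bigl(2f(r_i)-4\gamma'\bigr)_+ . \tag{5}$$

We have $f(r)=O(r^\beta)$ on $[0,1]$, so (3) and Hölder's inequality give
$$\Phi\le\sum_{i\le n}\bigl(r_i+2f(r_i)\bigr)=O\bigl(n^{1-\beta}\ln^\beta(1+n)\bigr). \tag{6}$$
Put $n_0=\lceil\gamma^{-1/\beta}\rceil$. Then (4) and (6) imply $n=O(n_0L)$ and $V=O(\gamma n_0L)$. Hadamard's inequality gives $\det A\le V(1+n)^k$.

**The case $\beta=1$.** Here $V=O(L)$, so $\ln\det A\le(k+o(1))L$. Fix $\eta>0$. For $r$ below some constant, $r+2f(r)\le(1+2\kappa+\eta)\ln(1+r)$, and by (3) only $O(1)$ updates have larger $r$. Therefore
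$$\sum_{i\le n}\bigl(r_i+2f(r_i)\bigr)\le(1+2\kappa+o(1))kL .$$
This bounds $\mathbb E[M]$ as claimed, by (5). By (4) and (6) it gives the same bound on $n$, and hence on the number of aggressive rounds.

**The case $\beta<1$.** By (6), the first $n_0$ updates contribute $O(\gamma n_0L^\beta)$ to $H$. If there are further updates, then after the first $n_0$ we have
$$\det A\ge V\ge S^2/\Phi=\Omega(\gamma n_0/L^\beta).$$
Consequently $\sum_{i>n_0}\ln(1+r_i)\le kL/\beta+O(\ln L)$.

The function $(2\kappa r^\beta-4\gamma)/r$ is maximized at
$$r_*=\left(\frac{2\gamma}{(1-\beta)\kappa}\right)^{1/\beta},$$
where its value $4\gamma\beta/((1-\beta)r_*)$ tends to infinity. For $r$ bounded away from zero the ratio in the next display is bounded, so (1) gives
$$\sup_{0<r\le1}\frac{2f(r)-4\gamma'}{\ln(1+r)}\sim\frac{4\gamma\beta}{(1-\beta)r_*}.$$
Since $\sum r_i=O(L)$, we conclude that
$$\frac H{4\gamma'}\le(1+o(1))\frac{kL}{(1-\beta)r_*}+O(n_0L^\beta+L/\gamma).$$
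The last term is $o(L/r_*)$, which proves the upper bound of Theorem 2. ∎

### A.3 Building blocks for the lower bounds

Fix $0<\delta<\beta/8$. Constants may depend on $d,f,\delta$, and all $o(1)$ terms are uniform along the sequence.

Every example we present has $p=0$ or $0<p<f(r)$. It is therefore queried and used with probability one. Thus the run is deterministic, the sequence can be fixed in advance, and $\Phi$ never decreases.

We open with $\gamma e_0+\frac12e_1$, after which $\Phi\ge1/5$. If $\kappa>0$, we put the example $\gamma e_0$ in front of it. The second example then has $0<p<\gamma^2<f(1/4)\le f(r)$, so it is still used. The Perceptron and the conservative samplers hold a positive multiple of $u$ after $\gamma e_0$, and never err again.

Define
$$\varepsilon=\frac1{\ln L},\qquad \nu=1+\gamma n,\qquad h=\frac{\gamma^{3/4}}{\sqrt\nu},\qquad \chi=\frac{S^2}{V\Phi}.$$
We use the normalized coordinates $\tilde w_j=w_j\sqrt{A_{jj}}$ and $\tilde z_j=z_j/\sqrt{A_{jj}}$, so that $p=\tilde w\cdot\tilde z$. The following conditions are maintained by induction on the examples.

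- **(H1)** All examples are legal and have $0\le p\le L^2\gamma$, and $n\le\gamma^{-2/\beta}$.
- **(H2)** $\chi\le1-\delta$.
- **(H3)** $|A_{ij}|\le\sqrt{\varepsilon A_{ii}A_{jj}}$ for $i\ne j$.

This subsection analyzes the next example assuming these conditions so far, and shows that (H3) persists. App. A.4 verifies (H2) and the remaining requirements of (H1).

**Consequences of the conditions.** From (H1) and (2)–(4) we get $\Phi=\Omega(\nu)$, $\Phi=O(L^2\nu)$, and $V\ge\max\{1,(\gamma n)^2/\Phi\}=\Omega(\nu/L^2)$. Also $A_{jj}\le1+n\le\nu/\gamma$. Hence
$$\frac\gamma{\sqrt V}+\frac{L^2\gamma}{\sqrt\Phi}=o(h),\qquad h\sqrt\Phi=o(1),\qquad h^2A_{jj}\le\sqrt\gamma,\qquad \sum_{\text{all rounds}}h^2=O(L\sqrt\gamma). \tag{7}$$

By (H3), $\|\tilde w\|^2=(1+o(1))\Phi$ and $\tilde w_0=S/\sqrt V+o(\sqrt\Phi)$. With (H2) this gives
$$\max_{j\ge1}|\tilde w_j|\ge2\alpha\sqrt\Phi,\qquad\text{where }\alpha=\sqrt{\delta/(8k)}. \tag{8}$$
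By (2) and (H3), an example with $\|\tilde z\|=o(1)$ acts as
$$\tilde w_j'=\sqrt{1+\tilde z_j^2}\,\bigl(\tilde w_j+\tilde z_j+o(\|\tilde z\|)\bigr). \tag{9}$$

Call an example *light* if $z_0=\gamma$ and all but at most one of its normalized coordinates have size at most $2h$. The opening examples are light. For $i\ne j$, split the light examples according to which of $\tilde z_i,\tilde z_j$ is small. Cauchy–Schwarz and (7) give
$$\sum_{\text{light}}|z_iz_j|\le4\Bigl(A_{ii}A_{jj}\sum h^2\Bigr)^{1/2}\le\gamma^{1/5}\sqrt{A_{ii}A_{jj}}. \tag{10}$$

We use four kinds of moves. The first three consist of light examples, and coordinates that are not mentioned are zero.

**Turning coordinate $j\ge1$.** Choose $i\notin\{0,j\}$ maximizing $|\tilde w_i|$, which is possible because $d\ge3$. Let $v=(\tilde w_j,\tilde w_i)$, and let $v^\perp$ be its rotation by a right angle. Initially $\|v\|\ge2\alpha\sqrt\Phi$, by (8). Repeatedly present
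$$z_0=\gamma,\qquad(\tilde z_j,\tilde z_i)=h\frac{v^\perp}{\|v\|}-\tilde z_0\tilde w_0\frac v{\|v\|^2}.$$
This example has $p=0$. The last term is $O(\gamma/\sqrt V)=o(h)$, so the example is light, and it is legal by (7).

By (7) and (9), each example moves $v$ by $hv^\perp/\|v\|+o(h)$. A full revolution therefore takes $O(\sqrt\Phi/h)=O(L\nu\gamma^{-3/4})$ examples. During it, $\|v\|$, $\Phi$, $\nu$ and the diagonal of $A$ change by factors $1+o(1)$. We may thus stop with $|\tilde w_j|\le h$, or with $|\tilde w_j|\ge\alpha\sqrt\Phi$ and either prescribed sign.

**Pumping coordinate $j\ge1$.** This move has parameters $\rho,\pi\le L^2\gamma$, with $\pi=0$ or $0<\pi<f(\rho)$. First turn until $|\tilde w_j|\le h$. Then, with $\tau=\max\{\sqrt\rho,h\}$, repeatedly present
$$z_0=\gamma,\qquad\tilde z_j=\pm\tau,\qquad\tilde z_\ell=\frac{\pi-\tilde z_0\tilde w_0-\tilde z_j\tilde w_j}{\tilde w_\ell}.$$
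The sign is chosen so that $\tilde z_j\tilde w_j\le0$, and $\ell\ge1$ maximizes $|\tilde w_\ell|$.

While $|\tilde w_j|\le2\tau$, (7) and (8) give $\ell\ne j$ and $\tilde z_0,\tilde z_\ell=o(h)$. Then (9) gives $|\tilde w_j'|\le(1+o(1))\tau$, so the condition persists. The example is light, and it is legal if $\rho A_{jj}\le1/2$.

Its margin is $\pi$, and $r\ge z_j^2/A_{jj}\ge\rho$ by Cauchy–Schwarz. Hence it is used, and by (2) it raises $\Phi$ by at least $(1-o(1))(\rho+2\pi)$.

**Spending.** Present $z_0=\gamma$ and $\tilde z_\ell=-\tilde z_0\tilde w_0/\tilde w_\ell$, where $\ell\ge1$ maximizes $|\tilde w_\ell|$. By (7) and (8) this example is light and legal. It has $p=0$, so it is a mistake.

**A heavy block.** This move raises $V$, and is used only when $\gamma n\ge1/2$ and $\Phi\ge\sqrt L$. At its start fix $m=\min\{1-\varepsilon,\varepsilon\sqrt V\}$. A *heavy* example is
$$z=m\bigl(e_0-(w_0/w_1)e_1\bigr),$$
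which has $p=0$. Let $X$ be the sum of $z_0z_1$ over the heavy examples of the current block.

1. Turn until $\tilde w_1\ge\alpha\sqrt\Phi$. Present heavy examples until they have multiplied $V$ by at least $1+\varepsilon$.
2. Turn until $\tilde w_1\le-\alpha\sqrt\Phi$. Present heavy examples until $X$ returns to zero, scaling down the last one to reach zero exactly. If scaling would make $z_0<\gamma$, omit that example, which leaves $|X|\le\gamma$.

There are $O(L/\varepsilon)$ blocks, since each multiplies $V$ by at least $1+\varepsilon$. The heavy examples of completed blocks therefore contribute only $O(\gamma L/\varepsilon)$ to $A_{01}$.

**Lemma 3.** *A heavy block terminates, multiplies $V$ by $1+O(\varepsilon)$, and keeps $|X|=O(\varepsilon)\sqrt{VA_{11}}$. Its heavy examples satisfy $\tilde z_1^2=O(\chi z_0^2/V)$. They are legal if $\chi A_{11}/V=o(\varepsilon)$.*

*Proof.* Follow the block for as long as its heavy examples satisfy $\sum z_0^2\le20\varepsilon V/\alpha$. We show inductively that at each heavy example
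$$|\tilde w_1|\ge\tfrac12\alpha\sqrt\Phi,\qquad 0.9\,S/V\le w_0\le1.1\,S/V. \tag{11}$$
By induction, the earlier heavy examples of the block have $\|\tilde z\|=O(m/\sqrt V)$. Summing over them and using $V\le\Phi+2$,
$$\sum\|\tilde z\|^2=O(\varepsilon),\qquad\sum\|\tilde z\|=O(1+\varepsilon\sqrt V)=o(\sqrt\Phi).$$
The first estimate gives the bound on $X$, and shows that $V$, $A_{11}$ and $\Phi$ change by factors $1+o(1)$. The two estimates and (9) show that $\tilde w_1$ has moved by $o(\sqrt\Phi)$ since the last turn. This proves the first part of (11).

The values of $|w_1|$ at any two heavy examples of the block are thus within a factor $3/\alpha$. Each such example changes $X$ by $-z_0^2w_0/w_1$, and $S$ is increasing, so $|Xw_1|=O(\varepsilon S)$. Row $0$ of $Aw=b$ and (10) now give
$$Vw_0=S-Xw_1+O\bigl(\gamma^{1/5}\sqrt{V\Phi}\bigr)=(1+o(1))S,$$
because $\sqrt{V\Phi}=O(L^2\nu)$ and $S\ge\gamma n\ge\nu/3$. This proves the second part of (11).

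Hence $X$ decreases in step 1 and increases in step 2. The rate $w_0/|w_1|$ in step 2 is at least $\alpha/4$ times any rate in step 1. Step 1 uses $\sum z_0^2\le2\varepsilon V$, so step 2 needs at most $8\varepsilon V/\alpha$ more, and the block ends within the assumed range.

Finally, (11) gives $\tilde z_1^2=\tilde z_0^2\tilde w_0^2/\tilde w_1^2=O(\chi z_0^2/V)$. If $\chi A_{11}/V=o(\varepsilon)$, then $\|z\|^2\le(1-\varepsilon)^2+o(\varepsilon)<1$. ∎

Lemma 3 and (10) show that all off-diagonal entries are $O(\varepsilon)\sqrt{A_{ii}A_{jj}}$, so (H3) persists.

**Bookkeeping.** Let $N$ count the pumping and spending examples, excluding turns. Our schedules contain $O(L/\varepsilon)$ turns, which together add $O(L^3\gamma^{1/4}\nu)=o(V)$ to $S$.

A heavy example with $z_0=1-\varepsilon$ adds $z_0^2/(1-\varepsilon)$ to $S$. The other heavy examples of a block add $O(\sqrt V)$ in total, and $V$ grows by a factor at least $1+\varepsilon$ per block. Therefore
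$$S\le\gamma N+(1+o(1))V+O(\sqrt V/\varepsilon). \tag{12}$$
Before the first heavy block, and while $\gamma N=O(1)$, we have the sharper estimate $S=\gamma N+o(1)$.

Each example multiplies $A_{jj}$ by $1+\tilde z_j^2$. By (7) and Lemma 3, for $j\ge1$,
$$\ln A_{jj}\le\sum_{\text{pumps of }j}\rho+O(1)+O\Bigl(\sum_{\text{heavy}}\chi z_0^2/V\Bigr). \tag{13}$$

### A.4 The hard sequences

Let $\rho=L\gamma$ if $\beta=1$, and $\rho=r_*$ if $\beta<1$. Put
$$\pi=(1-\varepsilon)f(\rho),\qquad P=\left\lfloor\frac{(1-\varepsilon)\ln(1/\rho)}\rho\right\rfloor,\qquad G=kP(\rho+2\pi).$$
If $\beta=1$, then $G\sim(1+2\kappa)kL$ and $\gamma P\sim1$. If $\beta<1$, then $\rho+2\pi\sim4\gamma/(1-\beta)$ and $P\sim L/(\beta r_*)$. In both cases $\beta G/(4\gamma)$ is asymptotic to the value claimed in the theorem, and
$$\gamma kP=(1-\beta+o(1))\,G/4 .$$

We pump coordinates $2,\dots,k,1$ in this order, $P$ times each, with parameters $\rho,\pi$. We insert heavy blocks so as to reach a state with
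$$\Phi\ge(1-o(1))G,\qquad V\sim G/4,\qquad\gamma N=(1-\beta+o(1))G/4. \tag{14}$$
In both schedules the last sum in (13) will be $O(\ln L)$. Since $\ln L=o(\varepsilon\ln(1/\rho))$, we get $\rho A_{jj}=o(1)$, so these pumping examples are legal.

**Schedule for $\beta=1$.** Pump coordinates $2,\dots,k$. During this stage $\gamma N=O(1)$, $S=\gamma N+o(1)$ and $\Phi\ge1/5+L\gamma N/2$, so $\chi=o(1)$. At its end $\gamma n\ge1-o(1)$, and $\Phi\ge(1/2-o(1))G$ because $k\ge2$.

Next, run heavy blocks until $V\ge G/4$. By (12),
$$\chi\le\tfrac12+o(1)\qquad\text{and}\qquad\chi=O\bigl((V+\varepsilon^{-2})/L\bigr).$$
The last sum in (13) is therefore $O(1)$, and so is $A_{11}$. Hence $\chi A_{11}/V=O(\varepsilon^{-2}/L)=o(\varepsilon)$, and the heavy examples are legal.

Finally, pump coordinate $1$. We still have $\chi\le1/2+o(1)$, and we reach (14).

**Schedule for $\beta<1$.** There are three stages. In the first two, whenever $\gamma N\ge V$ we interrupt the pumping for one heavy block, and then resume with a new turn. From the first block on, this keeps $V\sim\gamma N$.

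*Warm-up.* Before the main pumping, pump coordinate $2$ for $\lceil1/\rho_0\rceil=o(P)$ steps with parameters
$$\pi_0=L^2\gamma,\qquad\rho_0=(2\pi_0/\kappa)^{1/\beta}.$$
By (1), $\pi_0<f(\rho_0)$. These steps multiply $A_{22}$ by $O(1)$, so they are legal, and they give $\Phi\ge1/5+L^2\gamma N$.

Before the first block, $\chi=o(1)$. From the first block on we have $\gamma N\ge1$ and $\Phi\ge L^2$, and (12) gives $\chi=O(\varepsilon^{-2}L^{-2})$. Since $\ln V=O(L)$, this stage adds $o(1)$ to the last sum in (13). Thus $A_{11}=O(1)$ and the heavy examples are legal.

At the end of the warm-up $V\sim\gamma/\rho_0$. Both this value and $G$ are within a factor $L^{O(1)}$ of $\rho^{-(1-\beta)}$. All later blocks therefore add $O(\ln L)$ to the last sum in (13).

*Second stage.* Carry out the first $s_0=1-\sqrt\beta/k$ fraction of the $kP$ main pumping steps. Every pumping example so far has raised $\Phi$ by at least $(4-o(1))\gamma/(1-\beta)$, while (12) gives $S^2/V\le(4+o(1))\gamma N$. Hence $\chi\le1-\beta+o(1)$.

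*Third stage.* Run heavy blocks until $V\ge G/4$, and then finish the pumping with no further blocks. Let $s\in[s_0,1]$ be the fraction of the main pumping that is complete, and write $V=tG/4$. Up to $o(1)$ we have $(1-\beta)s\le t\le1$, and $\Phi\ge(s-o(1))G$. By (12), again up to $o(1)$,
$$\sqrt\chi\le\frac{(1-\beta)s+t}{2\sqrt{ts}}\le\frac{(1-\beta)s+1}{2\sqrt s}=1-\frac{\beta s-(1-\sqrt s)^2}{2\sqrt s}\le1-\frac\beta8 .$$
The last step uses $s\ge1/2$ and $1-\sqrt s\le1-s\le\sqrt\beta/2$.

During every block of the last two stages, coordinate $1$ has received at most a fraction $1-\sqrt\beta$ of its pumping. By (13),
$$A_{11}/V\le L^{O(1)}\rho^{\sqrt\beta-\beta}=o(\varepsilon).$$
These heavy examples are therefore legal, and we reach (14).

**Collecting the mistakes.** From the state (14), present $\lfloor(\beta-4\delta)G/(4\gamma)\rfloor$ spending examples. Throughout, $\gamma N\le(1-4\delta+o(1))G/4$ and $V\sim G/4$. By (12), $\sqrt\chi\le1-2\delta+o(1)$, so (H2) holds to the end.

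The sequence has $O(\gamma^{-1/\beta}L)$ examples outside turns, and the turns together multiply $\nu$ by $1+o(1)$. Thus the length bound in (H1) holds, and the induction is complete.

Every spending example is a mistake, and if $\kappa>0$ every round is aggressive. Letting $\gamma\to0$ and then $\delta\to0$ proves the lower bounds of both theorems. ∎

### A.5 DAGGER-wemm

Here $r\le1/a_0<1$, so the weights $1/(1-r)$ are bounded, at least one, and equal to $1+O(r)$. The sums defining $S$, $V$ and $X$ carry these weights, and (2) becomes
$$w'=w+(1-p)A^{-1}z,\qquad\Phi'-\Phi=\frac r{1-r}+2p-p^2 .$$

For the upper bound, (3) and the inequality $\sum\ln(1+r_i)\le\ln\det A$ still hold because the weights are at least one. In (4), the additive constants $2$ and $4$ become $2a_0$ and $4a_0$. Hadamard's inequality gives $\det A=O(V(1+n)^k)$. The gain $r$ in (5) and (6) becomes $r+O(r^2)$, which the constant $\eta$ absorbs. The argument of App. A.2 for $\beta=1$ therefore gives the same bound.

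For the lower bound, the opening examples are still used and leave $\Phi$ above a positive constant, which replaces $1/5$. Every later example has $r=o(1)$, and so has weight $1+o(1)$. Thus (9) and the pumping gain are unchanged, and (7), (10), (12) and Lemma 3 change only in their constants. Later light examples have weight $1+O(L\gamma)$, which adds $o(1)$ to (13). The last example of a heavy block can still be scaled to make $X=0$, by continuity. The schedule for $\beta=1$ therefore applies with $\kappa=1/2$. ∎
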